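# Predicted savings and worst-case losses of threshold policies for end-user energy storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** A battery allows an end user to profit from varying energy prices. Its charging and discharging thresholds can be computed from one histogram of price and demand per time of day, treating different time slots as independent. We study the long-run loss that can result when the histograms are correct but independence fails. We construct histograms, with many slots per day, for which every threshold policy predicted to earn a fraction $s$ of the optimal savings $S^*$ raises the bill by almost $(1-\sqrt{1-s})^2S^*$ on some sequence with those same histograms. This curve is exact for batteries that can be filled in one slot and emptied in any slot with demand: we give a policy that never loses more. With arbitrary constant charging limits and demands, the worst case remains of order $s^2S^*$. With $T$ slots per day, threshold policies that never lose can guarantee a share of order $1/\sqrt T$, and no more.

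## I. Introduction

Retail energy prices increasingly follow the wholesale market. A household or data center with a battery can then buy energy while it is cheap and consume it later. Deciding when to do so requires a model of future prices, and this model is fitted to past data.

Van de Ven, Hegde, Massoulié and Salonidis [1] showed that the optimal policy under Markovian prices and demands has two thresholds per state. To compute them, they take the hour of the day as the modulating state, build histograms for each hour from 31 days of data, and assume that different hours are independent. They report savings of up to 38%. The independence assumption is a computational convenience: in practice, unusual prices tend to come in clusters.

In this paper we ask how much this assumption can cost, and how far the cost can be reduced by choosing other thresholds. We keep the histograms exactly right, vary only the dependence between slots, and measure long-run average costs. The optimal policy of the independent model can then lose nearly as much as it is predicted to save. Our main result is a lower bound for *all* thresholds that depend on the time of day, the price and the demand. For suitable histograms, up to an arbitrarily small error,

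$$\sqrt{\frac{\text{worst-case loss}}{S^*}}+\sqrt{\frac{\text{predicted savings given up}}{S^*}}\;\ge\;1 .$$

We also construct thresholds that meet this bound for all histograms, provided that the battery can be filled in one slot and emptied in any slot with demand.

The closest guarantees come from work on *trading prophets* [2]. For independent prices and unit capacity, Azar et al. [3] prove that foresight multiplies the optimal profit by at most 3, given an initial stock. Distinct buying and selling prices are treated in [4], [5]. These results bound what a policy forgoes when independence holds, whereas we bound what it loses when independence fails.

The cost of ignoring correlations in static optimization is studied in [6]. For batteries, [7] shows by simulation that neglecting dependence between hours can distort bids, and [8] reports forecast-driven policies that do worse than ignoring the forecast. Competitive ratios in terms of the price range are derived in [9], and [10] trades off such ratios against trust in a prediction for one-way conversion. In contrast, our bounds do not depend on the price range. We are not aware of an earlier lower bound of the above kind for storage.

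The paper is organized as follows. Section II describes the model, and Section III bounds the loss of the optimal policy. Section IV contains the main tradeoff, and Section V treats policies that never lose. Sections VI and VII give open questions and conclusions. The proofs are in the appendix.

## II. Model

We use the model of [1] with non-negative prices and constant charging limits $\bar A_c,\bar A_d>0$. Energy is measured in units of the capacity, so the battery level $b$ lies in $[0,1]$. In each slot the user observes a state $x$, consisting of a price $p(x)$ and a demand $d(x)$, and then changes the level by $\delta$.

With efficiencies $\eta_c,\eta_d\in(0,1]$, adding a unit to the battery costs $a(x)=p(x)/\eta_c$, and withdrawing one saves $c(x)=\eta_dp(x)\le a(x)$. Relative to having no battery, the savings in the slot are

$$r_x(\delta)=\begin{cases}-a(x)\delta,&\delta\ge0,\\-c(x)\delta,&\delta<0.\end{cases}$$

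We call $\delta>0$ a purchase and $\delta<0$ a sale, although discharged energy only serves the user's own demand. A move is feasible if $b+\delta\in[0,1]$ and $-\rho^-(x)\le\delta\le\rho^+$, where

$$\rho^+=\min\{1,\eta_c\bar A_c\},\qquad \rho^-(x)=\min\{1,\bar A_d,d(x)/\eta_d\}.$$

A day has $T$ slots. The *histogram* $\nu_h$ of slot $h$ is the uniform distribution on $N$ observed states, not necessarily distinct. A *model* consists of a battery and these histograms. It is *fast* if $\rho^+=1$ and $\rho^-(x)\in\{0,1\}$ for every observed state.

A *threshold policy* $\pi$ specifies $0\le\beta_h^-(x)\le\beta_h^+(x)\le1$ for each slot of the day and each state. It moves the level as close to $[\beta_h^-(x),\beta_h^+(x)]$ as the limits allow, and does nothing inside this interval. This is the structure of [1, Theorem 1] with the time of day as the modulating state.

If two batteries follow the same threshold policy on the same states, the gap between their levels keeps its sign and never grows. Their total savings therefore differ by at most $\max_x a(x)$ times the initial gap. In particular, long-run averages do not depend on the initial level.

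We evaluate a policy in two ways.

- The *predicted savings* $S(\pi)$ are the long-run expected savings per day when all states are drawn independently from their histograms.
- A *matching trace* is a finite list of days, repeated periodically, in which the states of slot $h$ have empirical distribution $\nu_h$ for every $h$. The *worst-case loss* $L(\pi)$ is the supremum, over matching traces, of minus the long-run savings per day.

Thus $L(\pi)>0$ means that the battery raises the bill on data that agree with every histogram.

Let $S^*=\max_\pi S(\pi)$. The discounted savings-to-go are concave in $b$, as in [1, Lemma 1], and the gap argument makes them Lipschitz uniformly in the discount factor. The usual vanishing-discount limit therefore gives continuous concave functions with

$$V_t(b)=\mathbb E_{x\sim\nu_t}\max_\delta\{r_x(\delta)+V_{t+1}(b+\delta)\},\qquad V_{t+T}=V_t-S^*.\tag{1}$$

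Here $\nu_t=\nu_{t\bmod T}$. We write $\pi^*$ for any threshold policy attaining these maxima. It is the average-cost version of the policy implemented in [1, Section V].

## III. The loss of the optimal policy

We first determine how much $\pi^*$ can lose.

**Proposition 1.** *In every model, $L(\pi^*)\le(1-2/N)S^*$.*

The constant cannot be improved, even for a fully efficient battery evaluated on the days from which its histograms were built.

**Example 1.** Let $\eta_c=\eta_d=1$ and $d\equiv1$, without charging limits, and let $T\ge4$ and $N\ge2$. For small $\varepsilon>0$, take the prices below, each increased by $N$ to make it positive.

| | slot 0 | slot 1 | slot 2 | slot 3 | later slots |
|---|---|---|---|---|---|
| $N-1$ ordinary days | $1-\varepsilon$ | $0$ | $\varepsilon$ | $1$ | $1$ |
| one unusual day | $1+(N-1)\varepsilon$ | $N$ | $-(N-1)\varepsilon$ | $1-N$ | $1$ |

Then $S^*=1+O(\varepsilon)$, while on these $N$ days $\pi^*$ loses $1-2/N+O(\varepsilon)$ per day.

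For the values $T=24$ and $N=31$ used in [1], the loss can thus approach $29/31$ of the predicted savings. On ordinary days the policy buys in anticipation of a price spike that does not come. On the day of the spike, a slightly higher opening price leaves it with an empty battery. The pairing of a rare spike with a rare dip is taken from [3, Proposition 3.3]; slots 0 and 2 turn it into a loss.

## IV. The tradeoff between savings and loss

Example 1 relies on near-ties, so one may hope that slightly different thresholds remove most of the risk at little cost. Our main result shows that in general they do not. Define

$$f(s)=\bigl(1-\sqrt{1-s}\bigr)^2=\sup_{0<w<1}\frac{w(s-w)}{1-w},\qquad 0\le s\le1.\tag{2}$$

**Theorem 1.** *For all $\eta_c,\eta_d\in(0,1]$ and $\varepsilon>0$ there is a fast model, with $T$ and $N$ sufficiently large and $S^*>0$, such that for every threshold policy $\pi$ and every $s\in[0,1]$,*

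$$S(\pi)\ge sS^*\quad\Longrightarrow\quad L(\pi)\ge\bigl(f(s)-\varepsilon\bigr)S^*.$$

*Each histogram has at most three distinct states. If $\eta_c\eta_d<1$, the demand is constant.*

In the proof, prices oscillate on many time scales that are equally profitable, and any given slot rarely offers a good price. To profit from one time scale, a policy must be willing both to buy and to sell within periods of the next longer scale. The losing trace, which depends on the policy, keeps only its purchases in the expensive periods and its sales in the cheap ones.

An obvious way to limit the loss in a fast model is to multiply the thresholds of $\pi^*$ by $s$. This only scales savings and loss in proportion. To reach $f(s)$, we let the policy trade in a band of width $w$ whose position moves during the day. The positions come from the following lemma.

**Lemma 1.** *Let $(\vartheta_i)_{i\in\mathbb Z}$ be a real sequence with period $n$. Put $\Delta_i=\vartheta_{i+1}-\vartheta_i$ and $S_0=\frac12\sum_{i=1}^n|\Delta_i|$, and let $w\in(0,1]$. There exist $\lambda\in[0,w^2S_0]$, an $n$-periodic sequence $y_i\in[0,1-w]$, and continuous concave functions $\Phi_i$ on $[0,1]$ such that:*

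*(i) $\Phi_i\le\Phi_{i+1}$ and $\Phi_{i+n}=\Phi_i+\lambda$;*

*(ii) $\Phi_i$ is affine with slope $\vartheta_i$ on $[y_i,y_i+w]$;*

*(iii) $\sum_{i=1}^ny_i\Delta_i\ge wS_0-\lambda$.*

The proof works backwards in time, cutting a cap of width $w$ off a concave function at each step and adding up the areas removed. It was suggested by the double-coverage algorithm for servers on a line [11] and by convex-hull arguments for self-approaching curves [12].

**Theorem 2.** *For every model there is a number $S_0\in[S^*/3,S^*]$, equal to $S^*$ if the model is fast, with the following property. For each $w\in(0,1]$ there is a threshold policy $\pi_w$ with*

$$S(\pi_w)\ge(2w-w^2)S_0,\qquad L(\pi_w)\le w^2S_0 .$$

*The bound on the long-run daily loss holds on every sequence of states, matching or not.*

Together, the two theorems determine the tradeoff.

**Corollary 1.** *Fix $s\in(0,1]$, and for each model with $S^*>0$ consider $\inf\{L(\pi)/S^*:S(\pi)\ge sS^*\}$, taken over threshold policies. Its supremum over fast models, with $T$ and $N$ unrestricted, is exactly $f(s)$. Its supremum over all models lies between $s^2/4$ and $9s^2$.*

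The lower bounds follow from Theorem 1 and $f(s)\ge s^2/4$. For the upper bound in fast models, take $w=1-\sqrt{1-s}$. In general, take $w=sS^*/S_0$ if $s\le1/3$, and use $\pi^*$ otherwise.

Some points on the exact curve are:

| Share of predicted savings kept | 100% | 99% | 96% | 75% | 51% | 19% |
|---|---|---|---|---|---|---|
| Worst-case loss, relative to $S^*$ | 100% | 81% | 64% | 25% | 9% | 1% |

## V. Policies that never lose

Since $f(s)>0$ for $s>0$, no fixed share of $S^*$ can be guaranteed without risk when $T$ is unrestricted. The next result gives the rate at which the risk-free share vanishes.

**Proposition 2.** *(i) Every model has a threshold policy, with thresholds depending on the price only, such that $L(\pi)\le0$ and*

$$S(\pi)\ge \frac{S^*}{3+\sqrt{T/2}}.$$

*(ii) If $\eta_c\eta_d<1$, then for every $T$ there is a fast model with constant demand, $N=3$ and $S^*>0$ in which every threshold policy with $L(\pi)\le0$ has $S(\pi)\le9S^*/\sqrt T$.*

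Part (i) uses the better of two policies. One buys below a fixed price and sells above a higher one. The other uses a quadratic potential, as in the Lyapunov method of [13]. The value $N=3$ in part (ii) is the smallest possible, because $\pi^*$ itself never loses when $N\le2$, by Proposition 1.

## VI. Extensions & Outlook

### A. Short days

The construction behind Theorem 1 needs a very large number of slots. For $T=24$, Example 1 and all our positive results apply, but we have not determined the exact tradeoff.

### B. Slow batteries

When demand or charging limits bind, Corollary 1 gives the order $s^2$ but not the constant. We do not know whether $f(s)$ remains achievable in that case.

### C. Policies with memory

Our lower bounds concern thresholds that depend on the time of day and the current state. A controller that records its cumulative savings, and switches off once they become too negative, has no long-run loss. It would be interesting to know how few bits of memory suffice to beat the curve $f$.

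## VII. Conclusions

We studied storage thresholds computed from per-slot histograms when the slots are in fact dependent. The optimal policy of the independent model can lose nearly all that it is predicted to save. For fast models with arbitrarily many slots per day, the best guarantee available to a threshold policy that keeps a share $s$ is a loss of $(1-\sqrt{1-s})^2S^*$. A better guarantee for these models requires leaving this class of policies or knowing more than the histograms.

## Appendix

In sums over many days, $O(1)$ denotes a term that is bounded independently of the number of days.

### A. Proof of Proposition 1

Define the gain over idling by

$$A_t(x,b)=\max_\delta\{r_x(\delta)+V_{t+1}(b+\delta)\}-V_{t+1}(b)\ge0,$$

and let a bar denote the mean over $x\sim\nu_t$. By (1), $\bar A_t(b)=V_t(b)-V_{t+1}(b)$. Hence $\sum_{t=0}^{T-1}\bar A_t(b)=S^*$ for every $b$.

By concavity, a purchase at level $b$ gains no more than the same purchase at level 0. Likewise, a sale at level $b$ gains no more than the same sale at level 1. Thus

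$$A_t(x,b)\le M_t(x):=A_t(x,0)+A_t(x,1),\qquad \sum_{t=0}^{T-1}\bar M_t=2S^*.$$

Let $r_t$ be the savings of $\pi^*$ in slot $t$ of a matching trace. Then

$$\begin{aligned}r_t+V_{t+1}(b_{t+1})-V_t(b_t)&=A_t(x_t,b_t)-\bar A_t(b_t)\\&\ge-\bigl(\bar A_t(b_t)-A_t(x_t,b_t)/N\bigr)\\&\ge-\bigl(\bar M_t-M_t(x_t)/N\bigr).\end{aligned}$$

The last step uses $\nu_t(x_t)\ge1/N$, which makes the bracket a non-negative combination of the values $A_t(\cdot,b_t)$. Per day, the left side averages to the realized savings minus $S^*$. The right side averages to $-2(1-1/N)S^*$, since the trace is matching. ∎

### B. Details of Example 1

We ignore the common shift by $N$, which changes total savings by $O(1)$. The mean prices are $\mu_0=\mu_1=1$, $\mu_2=\mu_3=0$, and $\mu_h=1$ for $h\ge4$.

By (1), $V_h(b)=\mu_hb+\text{const}$. So $\pi^*$ leaves slot $h$ full if $p_h<\mu_{h+1}$ and empty if $p_h>\mu_{h+1}$, and

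$$S^*=\sum_h\mathbb E(\mu_{h+1}-p_h)^+=1+O(\varepsilon).$$

Total savings equal $\sum_tb_{t+1}(p_{t+1}-p_t)+O(1)$. On an ordinary day the battery is full after slot 0 and empty after slot 2. All other price changes are $O(\varepsilon)$, so the day contributes $-1+O(\varepsilon)$, however ties are broken.

On the unusual day the battery is empty after slots 0 and 1, and full after slots 2 and 3. This day contributes $1+O(\varepsilon)$. The daily average is $-(N-2)/N+O(\varepsilon)$.

### C. Proof of Theorem 1

*Step 1: offers.* We impose no charging limits. Subtracting one constant from all $a(x)$ and $c(x)$ changes total savings by $O(1)$, and scaling them scales all savings. We may therefore fix a small $\kappa>0$ and report an actual value $1+\kappa z$ as $z$.

For $q\in[0,1]$, a *buy offer* at $q$ is a state with $a=q$, and a *sell offer* at $q$ is a state with $c=q$. Both have demand 1. We also need an *idle* state. Let $\eta=\eta_c\eta_d$.

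- If $\eta<1$, the idle state has demand 1 and actual values $a=\eta^{-1/2}$, $c=\eta^{1/2}$. Actual values always satisfy $c=\eta a$. So for small $\kappa$, the reported $a$ is at least 2 except at buy offers, and the reported $c$ is at most $-1$ except at sell offers.
- If $\eta=1$, the same state is both a buy offer and a sell offer. The idle state has reported price 2 and demand 0.

Call a purchase without a buy offer, or a sale without a sell offer, *irregular*. An irregular trade is worse, by at least 1 per unit, than trading at any price in $[0,1]$.

*Step 2: the histograms.* Fix integers $H\ge1$, $N\ge3$, $m\ge1$ and an even $K\ge4$, and let $T=mK^H$. The day is the single *block* of depth 0. Each block of depth $j<H$ is divided into $K$ equal consecutive children, alternately *low* and *high*.

Each block $v$ has a nominal price $q_v$. The day has price 0. A low child inherits its parent's price, and a high child of depth $j$ adds $K^{-j}$ to it. Let $q_h$ be the price of the depth-$H$ block containing slot $h$. All slots and blocks inside a block $v$ of depth $j$ have prices in

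$$\bigl[q_v,\;q_v+K^{-j}/(K-1)\bigr].\tag{3}$$

The histogram $\nu_h$ consists of one buy offer at $q_h$, one sell offer at $q_h$, and $N-2$ idle states. This model is fast.

*Step 3: a variation estimate.* The *variation* of a cyclic sequence is the sum of the absolute differences of its consecutive terms. Let $\mathcal A$ be a set of blocks closed under taking parents, and let $\phi_j$ be the fraction of depth-$j$ blocks in $\mathcal A$. Call a block of $\mathcal A$ *terminal* if it has no child in $\mathcal A$. Terminal blocks are disjoint. Let $W(\mathcal A)$ be the variation of their nominal prices in cyclic time order. We claim that

$$W(\mathcal A)\ge\sum_{j=0}^{H-1}\phi_j-2-\frac{3H}{K}.\tag{4}$$

Let $n_j\le K^j$ count the adjacent pairs of depth-$j$ siblings that both lie in $\mathcal A$. A block with $k$ children in $\mathcal A$ contributes at least $K-1-2(K-k)=2k-K-1$ such pairs. Summing over the depth-$(j-1)$ blocks of $\mathcal A$ gives

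$$K^{-j}n_j\ge2\phi_j-\phi_{j-1}-1/K.$$

For each such pair, the last terminal block in the first sibling and the first terminal block in the second are consecutive. By (3), their prices differ by at least $K^{-j}(1-1/(K-1))$. Different sibling pairs give different consecutive pairs. Summing over $j=1,\dots,H$ proves (4).

Each depth contributes at most 1 to the variation of $(q_h)$. No trade in slot $h$ is at a price better than $q_h$. Summation by parts then shows that no policy saves more than $H/2$ per day in the long run, on any sequence of these states.

Conversely, consider the following policy. In each depth-$H$ block it fills the battery at buy offers if the next such block is more expensive, and otherwise empties it at sell offers. As $m\to\infty$, its predicted savings tend to half the variation of $(q_h)$. By (4), applied to the set of all blocks, we can choose $m$ so large that

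$$1-\frac3H-\frac3K\le\frac{2S^*}{H}\le1.\tag{5}$$

*Step 4: predicted savings require wide bands.* Fix a threshold policy $\pi$ and a realized day $\omega$. For a block $v$, let $u_v$ be the largest $\beta^-$ among the buy offers occurring in $v$, or 0 if there are none. Let $l_v$ be the smallest $\beta^+$ among the sell offers occurring in $v$, or 1 if there are none. Let $g_j(\omega)$ be the average of $(u_v-l_v)^+$ over the blocks of depth $j$, and put

$$\mu=\frac1H\sum_{j=0}^{H-1}\mathbb E\,g_j(\omega)\in[0,1].$$

Let $Z_v$ be the volume of irregular trades in $v$, and $Z$ that of the whole day. The day's savings are at most $-\sum_hq_h\delta_h-Z$, and

$$-\sum_hq_h\delta_h=\sum_{j=1}^HK^{-j}\sum_{\substack{v\text{ high}\\\text{of depth }j}}(\text{net decrease of the level during }v).$$

View the battery as a stack of layers $z\in(0,1)$. Layer $z$ is bought when the level rises past $z$ and sold when the level falls past it. Within a block $v$:

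- a layer in $(l_v,u_v)$ is sold in at most $K/2$ high children, since there are only that many;
- a layer below $l_v$ is sold only irregularly;
- a layer above $u_v$ is bought only irregularly, and is sold at most once more than it is bought.

The net decreases in the high children of $v$ therefore sum to at most $\frac K2(u_v-l_v)^++1+Z_v$. Since $\sum_{j\ge1}K^{-j}\le1$, the day's savings are at most $\frac12\sum_{j<H}g_j(\omega)+H/K$. Hence

$$\frac{2S(\pi)}{H}\le\mu+\frac2K.\tag{6}$$

*Step 5: wide bands can be made to lose.* Fix $w\in(0,1)$. For $y\in[0,1-w]$, let $\mathcal A_y(\omega)$ be the set of blocks with $l_v\le y$ and $u_v\ge y+w$. It is closed under taking parents. A block belongs to it for a set of $y$ of length $(u_v-l_v-w)^+\ge(u_v-l_v)^+-w$. Averaging over $y$, we can therefore fix a $y$ for which

$$\mathbb E\sum_{j=0}^{H-1}\phi_j\ge H\,\frac{\mu-w}{1-w}.\tag{7}$$

Write $W=W(\mathcal A_y(\omega))$. From the cyclic sequence of terminal blocks, select alternating local maxima and minima of the nominal price that carry the whole variation $W$. Select nothing if $W=0$.

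In each selected maximum, keep one buy offer of $\omega$ with $\beta^-\ge y+w$. In each selected minimum, keep one sell offer with $\beta^+\le y$. Make all other slots idle, and call the resulting day $\hat\omega$.

We claim that $\pi$ loses at least $wW/2-1$ per day when $\hat\omega$ is repeated. If $W=0$, all trades are irregular and the claim is clear. Otherwise, let $\hat q_t$ be the nominal price of the terminal block containing the first kept slot at or after $t$.

Irregular trades are worse than trading at $\hat q_t$. By (3), a regular trade in a terminal block of depth $j$ is better by at most $K^{-j}$. These amounts sum to at most 1 per day, since terminal blocks are disjoint. Up to this error, total savings are at most

$$-\sum_t\hat q_t\delta_t=\sum_tb_{t+1}(\hat q_{t+1}-\hat q_t)+O(1).$$

The sequence $\hat q$ falls only directly after a slot kept for a maximum, when the level is at least $y+w$. It rises only directly after a slot kept for a minimum, when the level is at most $y$. Its daily fall and its daily rise both equal $W/2$. This proves the claim.

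*Step 6: a matching trace.* List the $N^T$ equally likely days $\omega$, and repeat each $\hat\omega$ for $(N-2)R$ consecutive days. In every slot, each of the two offer entries of the histogram has now been used fewer than $RN^T$ times.

Append $2RN^T$ further days. Use them to bring each of these counts to exactly $RN^T$, and fill the remaining positions with idle states. The resulting trace has $RN^{T+1}$ days and is matching. The appended days save at most $H/2$ each, up to $O(1)$ in total.

As $R\to\infty$, the effects of the boundaries between runs vanish. By (4), (7) and Step 5,

$$\frac{2L(\pi)}{H}\ge\Bigl(1-\frac2N\Bigr)\Bigl(\frac{w(\mu-w)}{1-w}-\frac4H-\frac3K\Bigr)-\frac2N .$$

This holds for every $w$, so by (2) we may replace $w(\mu-w)/(1-w)$ by $f(\mu)$. If $S(\pi)\ge sS^*$, then (5) and (6) give $\mu\ge s-3/H-5/K$. The function $f$ is increasing and uniformly continuous. By (5), taking $H$, $K$ and $N$ large therefore proves the theorem, uniformly in $\pi$ and $s$. ∎

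### D. Proof of Lemma 1

For a continuous concave $\Phi$ on $[0,1]$, define

$$z_i(\Phi)=\max_{0\le y\le1-w}\;\min_{y\le b\le y+w}\{\Phi(b)-\vartheta_ib\},$$

$$(C_i\Phi)(b)=\min\{\Phi(b),\,z_i(\Phi)+\vartheta_ib\}.$$

Then $C_i\Phi\le\Phi$, and $C_i\Phi$ has slope $\vartheta_i$ on any maximizing interval $[y,y+w]$. The operator $C_i$ is continuous in the supremum norm and commutes with adding constants. It preserves the class of concave functions with slopes in $[\min\vartheta,\max\vartheta]$.

The members of this class that vanish at 0 form a compact convex set. Apply Schauder's fixed point theorem to $C_1\cdots C_n$, followed by subtraction of the value at 0. This gives $\Phi_{n+1}$ and $\lambda\ge0$ with $C_1\cdots C_n\Phi_{n+1}=\Phi_{n+1}-\lambda$.

For $i=n,\dots,1$, put $\Phi_i=C_i\Phi_{i+1}$ and $z_i=z_i(\Phi_{i+1})$, and let $y_i$ be a maximizer. Extend by $\Phi_{i+n}=\Phi_i+\lambda$, $z_{i+n}=z_i+\lambda$ and $y_{i+n}=y_i$. This gives (i) and (ii).

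To bound $\lambda$, let $g(b)=\Phi_{i+1}(b)-z_i-\vartheta_ib$, so that $\Phi_{i+1}-\Phi_i=g^+$. By the choice of $z_i$, the concave function $g$ is not positive throughout any closed interval of length $w$. So $J=\{g>0\}$ is empty or an interval of length at most $w$.

Suppose that $\Delta_i\ge0$; the other case follows by reflection. The function $g$ has slope $\Delta_i$ on $[y_{i+1},y_{i+1}+w]$. It follows that $g(y_{i+1})\le0$, and that $g$ is non-decreasing to the left of $y_{i+1}$. A non-empty $J$ therefore lies to the right of $y_{i+1}$. So $g$ vanishes at the left end of $J$ and has slope at most $\Delta_i$ on $J$. Hence

$$\int_0^1(\Phi_{i+1}-\Phi_i)\,db\le\tfrac12w^2|\Delta_i|.$$

Summing over a period gives $\lambda\le w^2S_0$.

Finally, for $b\in[y_i,y_i+w]$,

$$z_i+\vartheta_ib=\Phi_i(b)\le\Phi_{i+1}(b)\le z_{i+1}+\vartheta_{i+1}b,$$

so $b\Delta_i\ge z_i-z_{i+1}$. Take $b=y_i$ if $\Delta_i\ge0$ and $b=y_i+w$ otherwise. Summing over a period gives $\sum_iy_i\Delta_i-wS_0\ge-\lambda$, which is (iii). ∎

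### E. Proof of Theorem 2

*Step 1: a value per stored unit.* Define

$$G_h^+(\theta)=\mathbb E_{\nu_h}\bigl[\rho^+(\theta-a(x))^+\bigr],\qquad G_h^-(\theta)=\mathbb E_{\nu_h}\bigl[\rho^-(x)(c(x)-\theta)^+\bigr].$$

The map $\theta\mapsto\theta-G_h^+(\theta)+G_h^-(\theta)$ is continuous and sends $[0,\max_xa(x)]$ into itself. The composition of these maps over a day thus has a fixed point. So there is a $T$-periodic sequence with

$$\theta_{h+1}-\theta_h=G_h^+-G_h^-,\qquad\text{where }G_h^\pm:=G_h^\pm(\theta_{h+1}).$$

Put $S_0=\sum_hG_h^+=\sum_hG_h^-$.

In the independent model, any policy that moves from $b$ to $b'=b+\delta$ in slot $h$ satisfies

$$\mathbb E[r+\theta_{h+1}b'-\theta_hb\mid b]=\mathbb E[r+\theta_{h+1}\delta\mid b]+b(G_h^+-G_h^-).\tag{8}$$

The first term on the right is at most $G_h^++G_h^-$. So (8) is at most $2G_h^++G_h^-$, and summing over slots gives $S^*\le3S_0$. This is the accounting behind the factor 3 in [3].

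In a fast model the first term is at most $(1-b)G_h^++bG_h^-$, which gives $S^*\le S_0$. The inequality $S_0\le S^*$ will follow, for all models, from Step 4 with $w=1$. If $S_0=0$, the idle policy suffices, so assume that $S_0>0$.

*Step 2: the policy.* Call an observed state of slot $h$ *cheap* if $a(x)<\theta_{h+1}$ and *dear* if $c(x)>\theta_{h+1}$. No state is both. Assign to it the increment

$$\Delta=\begin{cases}\nu_h(x)\,\rho^+\,(\theta_{h+1}-a(x))&\text{if cheap},\\-\nu_h(x)\,\rho^-(x)\,(c(x)-\theta_{h+1})&\text{if dear}.\end{cases}$$

List these states slot by slot. Within a slot, list the dear states by decreasing $c$, and then the cheap states by increasing $a$. Write $x_i$ for the $i$-th state and $\Delta_i$ for its increment. Put $\vartheta_1=\theta_0$ and $\vartheta_{i+1}=\vartheta_i+\Delta_i$. This sequence passes from $\theta_h$ to $\theta_{h+1}$ during slot $h$. It is therefore periodic, with variation $2S_0$ per day.

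For a state $x_i$ of slot $h$, the difference $\theta_{h+1}-\vartheta_i$ is the sum of that slot's increments from $i$ onwards. The weights $\nu_h\rho^\pm$ in this sum add up to at most 1. The chosen order then gives

$$a(x_i)\le\vartheta_i\ \text{ if $x_i$ is cheap},\qquad c(x_i)\ge\vartheta_i\ \text{ if $x_i$ is dear}.\tag{9}$$

Apply Lemma 1 to $(\vartheta_i)$. Let $\pi_w$ have thresholds $(y_i+w,1)$ in a cheap state $x_i$, thresholds $(0,y_i)$ in a dear state $x_i$, and thresholds $(0,1)$ in all other states.

*Step 3: the loss.* In a cheap state $x_i$ the policy buys only below $y_i+w$, where $\Phi_i$ has slope at least $\vartheta_i$. In a dear state it sells only above $y_i$, where the slope is at most $\vartheta_i$. By (9), in both cases

$$-r\le\Phi_i(b')-\Phi_i(b).$$

Along any sequence of states, the indices $i$ of successive trades increase, and the level is constant between trades. Since $\Phi_i$ is non-decreasing in $i$, these inequalities telescope. The total loss over $k$ days is at most $k\lambda+O(1)\le kw^2S_0+O(1)$.

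*Step 4: the predicted savings.* In a cheap state the policy buys

$$\min\{\rho^+,(y_i+w-b)^+\}\ge\rho^+\cdot(y_i+w-b).$$

Similarly, in a dear state it sells at least $\rho^-(x_i)(b-y_i)$. Hence

$$\mathbb E[r+\theta_{h+1}\delta\mid b]\ge\sum_{i\text{ in slot }h}\bigl(\Delta_i(y_i-b)+w\Delta_i^+\bigr).$$

The increments of slot $h$ sum to $G_h^+-G_h^-$, so $b$ cancels when this is inserted in (8). Summing over the day and using Lemma 1(iii),

$$S(\pi_w)\ge\sum_iy_i\Delta_i+wS_0\ge2wS_0-\lambda\ge(2w-w^2)S_0.\qquad∎$$

### F. Proof of Proposition 2

*Part (i).* Assume that $S^*>0$, and put $\sigma=S^*/(3+\sqrt{T/2})$. Let $G^\pm(\theta)=\sum_hG_h^\pm(\theta)$. Adding the telescoping term $\theta\delta$ to each slot's savings shows that $S^*\le G^+(\theta)+G^-(\theta)$ for every real $\theta$.

In particular neither function vanishes identically, so we can choose $\underline\theta,\bar\theta$ with $G^+(\underline\theta)=G^-(\bar\theta)=\sigma$. Since $2\sigma<S^*$, monotonicity of $G^\pm$ forces $\gamma:=\bar\theta-\underline\theta>0$.

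Suppose first that $\gamma\ge\sigma$. Buy as much as possible when $a\le\underline\theta$, and sell as much as possible when $c\ge\bar\theta$. This policy has $L\le0$.

In a periodic stationary regime of the independent model, let $Q$ be the expected daily amount bought, and $m_h$ the mean level before slot $h$. Then $\max m_h-\min m_h\le Q$. In a buying state the policy buys at least $\rho^+\cdot(1-b)$, and in a selling state it sells at least $\rho^-(x)b$. Thus

$$S(\pi)\ge\gamma Q+\sigma(1-\max m_h)+\sigma\min m_h\ge\gamma Q+\sigma(1-Q)\ge\sigma.$$

Now suppose that $\gamma<\sigma$. Define $\tilde r\le r$ by replacing $a$ with $\max\{a,\underline\theta\}$ and $c$ with $\min\{c,\bar\theta\}$. This lowers the predicted savings of $\pi^*$ by at most $2\sigma$.

Let $\Phi(b)=\bar\theta b-\gamma b^2/2$, and choose $\delta_t$ to maximize $\tilde r(\delta)+\Phi(b_t+\delta)$ over $[-\rho^-,\rho^+]$. Since $\Phi'(0)=\bar\theta$ and $\Phi'(1)=\underline\theta$, the level stays in $[0,1]$. This defines a threshold policy $\pi$ whose thresholds depend only on the price.

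With $\xi_t=\Phi'(b_{t+1})$, the move $\delta_t$ also maximizes $\tilde r(\delta)+\xi_t\delta$. So for every $\delta\in[-\rho^-,\rho^+]$,

$$\tilde r(\delta_t)+\Phi(b_{t+1})-\Phi(b_t)-\tfrac\gamma2\delta_t^2\ge\tilde r(\delta)+\xi_t\delta.\tag{10}$$

Taking $\delta=0$ gives $L(\pi)\le0$, and shows that the expected daily sum of $\delta_t^2$ is at most $2S(\pi)/\gamma$.

Next take for $\delta$ the move $\delta_t^*$ of a second battery, which has level $b_t^*$ and follows $\pi^*$. Summation by parts gives

$$\sum_t\xi_t\delta_t^*=\gamma\sum_t\delta_t\bigl(b_t^*-\tfrac12\bigr)+O(1)\ge-\frac\gamma2\sum_t|\delta_t|+O(1).$$

By (10) and the Cauchy–Schwarz inequality,

$$S(\pi)\ge S^*-2\sigma-\sqrt{\gamma T\,S(\pi)/2}.$$

If $S(\pi)<\sigma$, this gives $S^*<\sigma(3+\sqrt{T/2})$, a contradiction.

*Part (ii).* Divide the day into $K=\lceil\sqrt{T/18}\rceil$ consecutive blocks of at most $\lceil T/K\rceil$ slots. In block $k$, each slot has a buy offer at $2k$, a sell offer at $2k+1$, or the idle state, with probability $1/3$ each. These states are built as in Appendix C, with $\kappa$ so small that irregular purchases cost at least $2K+1$ and irregular sales earn at most 0.

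The policy that accepts every offer in full has a full battery with stationary probability $1/2$. In each slot it buys with probability $1/6$ and sells with probability $1/6$. So $S^*\ge T/6$.

Let $L(\pi)\le0$. Let $u_k$ be the largest $\beta^-$ assigned to a buy offer in block $k$, and $l_k$ the smallest $\beta^+$ assigned to a sell offer there. Suppose that $u_j>l_k$ for some $j>k$. Repeating the day that contains only these two offers then loses at least $u_j-l_k$ per day.

Follow $R$ such days by $R$ days containing all the other buy offers, and then by $R$ days containing all the other sell offers. This trace is matching, and its last two runs save at most $O(1)$. For large $R$ this contradicts $L(\pi)\le0$. The intervals $(l_k,u_k)$ are therefore disjoint.

In each layer, pair every purchase with the next sale. A pair is profitable only if it uses a buy offer in some block $k$ and a sell offer in a block $k'\ge k$. It then earns $1+2(k'-k)$.

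Pairs that span block boundaries, including the end of the day, earn at most 3 per boundary spanned. They contribute at most $3K$ per day.

Any other profitable pair earns 1, and its layer lies in $[l_k,u_k]$. In one layer, the number of such pairs in block $k$ is at most the number of sell offers whose preceding offer in that block is a buy offer. This number has mean at most $(\lceil T/K\rceil-1)/6\le T/(6K)$. By disjointness,

$$\frac{S(\pi)}{S^*}\le\frac{3K+T/(6K)}{T/6}=\frac{18K}{T}+\frac1K.$$

For $T\ge81$ we have $1\le K/\sqrt{T/18}\le\sqrt2$, so the right side is at most $9/\sqrt T$. For $T<81$ the claim is trivial. ∎
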